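# Convex optimization of bioprocesses with variable flow rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** We optimize the flows, volumes and interconnection of a network of bioreactors, a problem with bilinear mass balances and nonlinear growth. We show that the discrete-time problem has an exact convex formulation when the number of tanks is free, the kinetics are concave, the reactions do not compete, and the objective favors conversion. For Contois growth, or Monod growth with given biomass, it is a second-order cone program. Its size is polynomial if water passes through a bounded number of treatment zones, and the problem is NP-hard without this bound. For steady states with one influent and one zone, we give an approximation scheme under similar assumptions. In that setting we also treat nonconcave and competing kinetics, and characterize the attainable effluents by convex polynomials, up to arbitrarily small errors in the rates.

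## 1. Introduction

We optimize networks of biochemical reactors in which the flow rates, the tank volumes and the interconnection are all decisions. Typical tasks are routing sewage among plants during a storm, scheduling batch reactors, and sizing a line of digesters. Two things make these problems nonconvex: microbial growth is nonlinear, and every mass flow is the product of a flow rate and a concentration.

Taylor, Rapaport and Dochain [1], building on [2], addressed the first obstacle. They relaxed the growth equation to an inequality, which for several standard kinetics is a second-order cone (SOC) constraint. They kept the flow rates fixed, and suggested further relaxation, disjunctive programming or local search for the variable case. We show that the second obstacle can be removed exactly if each plant may be divided into enough tanks.

The nearest topics are mixing theory, pooling, and reactor network synthesis. Our main device is to group water by its future. It comes from Zwietering's maximum mixedness reactor [3], which is optimal for one concave reaction and a given residence time distribution [4]. The same device underlies terminal-based relaxations of the pooling problem [5]. We also use monotonicity in reaction coordinates [6] and the exactness argument for concave monotone systems [7, 8]. Reactor synthesis has been approached through the geometry of attainable regions [9, 10], and through infinite linear programs that are solved by gridding the concentration space [11, 12]. We know of no earlier exact convex formulation of polynomial size with variable flows and any number of nonlinear reactions.

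Our contributions are the following.

- In Section 3, we formulate a convex program for the transient problem with variable flows and volumes.
- In Section 4, we prove that it is exact for any horizon and step size. We assume a free number of tanks, concave and noncompeting kinetics, and an objective that favors conversion. For plants in parallel, a bank of fed-batch reactors is then optimal. If the kinetics are also nonexpansive, $s$ tanks per plant reproduce its discharges within $O(1/s)$ per period, for any horizon.
- In Section 4.1, we treat steady states with one influent and one zone. Under the same kinetic assumptions and a nondegeneracy condition, a convex program with $O(\epsilon^{-3})$ tanks comes within a factor $1-5\epsilon$ of every network.
- In Section 4.2, we drop concavity and noncompetition. We give a necessary and sufficient condition for an effluent to be attainable in steady state with a given volume, up to arbitrarily small rate errors. For rational kinetics it yields convergent semidefinite bounds.

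Section 5 applies the results to the gradostat and to the wastewater system of [1].

## 2. Setup

### 2.1. Network modeling

The system consists of a finite set $\mathcal Z$ of *zones*. A zone is a plant, or a part of one, with uniform kinetics. It contains well-mixed tanks, whose number is a decision. Tank $i$ has volume $V_i$ and a vector $\xi_i\in\mathbb R^m_+$ of substrate and biomass concentrations. With $Q_{ij}\ge0$ the flow from $i$ to $j$,

$$
\frac{d}{dt}(V_i\xi_i)=V_i\kappa\phi(\xi_i)+\sum_j\left(Q_{ji}\xi_j-Q_{ij}\xi_i\right),\qquad \dot V_i=\sum_j\left(Q_{ji}-Q_{ij}\right).\tag{1}
$$

Here $j$ runs over tanks, influents and outlets. Diffusion is a pair of opposite flows. With constant volumes and given flows, (1) is the model of [1].

### 2.2. Microbial growth

There are $r$ reactions, with stoichiometric matrix $\kappa\in\mathbb R^{m\times r}$ and kinetics $\phi$. Both may depend on the zone, and $\phi$ may depend on time. Reaction $\alpha$ *consumes* species $l$ if $\kappa_{l\alpha}<0$. Inequalities and maxima of vectors are entrywise.

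All concentrations lie in a compact polytope $\mathcal X\subset\mathbb R^m_+$ that contains the influents and is closed under reaction. This means that $\xi\in\mathcal X$, $e\ge0$ and $\xi+\kappa e\ge0$ imply $\xi+\kappa e\in\mathcal X$. For example, $\{\xi\ge0:\eta^\top\xi\le C\}$ is such a set if $\eta>0$, $\kappa^\top\eta\le0$ and $C$ is large. The kinetics $\phi:\mathcal X\to\mathbb R^r_+$ are continuous.

**Assumption 1 (concavity).** Each $\phi_\alpha$ is concave on $\mathcal X$.

**Assumption 2 (no competition).**

(i) Each species is consumed by at most one reaction, and $\phi_\alpha$ vanishes when a species consumed by $\alpha$ is absent.

(ii) There is $L>0$ such that $\phi_\alpha(\xi+\kappa e)\ge\phi_\alpha(\xi)-Le_\alpha$ whenever $e\ge0$ and $\xi,\xi+\kappa e\in\mathcal X$.

When $e_\alpha=0$, (ii) says that no reaction slows down another.

**Example 1 (Chains of reactions).** Suppose that each reaction consumes its own substrate $S$ and may produce other species. Its rate may be Contois, $\mu SX/(k_{\rm C}X+S)$, with $X$ a biomass that is not consumed. It may also be Monod, $\mu\bar XS/(k_{\rm M}+S)$, with the biomass concentration $\bar X$ given. Both rates are concave, nondecreasing, and uniformly Lipschitz in $S$, so Assumptions 1 and 2 hold. This covers the two-step digestion and nitrogen removal schemes of [1] with these kinetics.

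### 2.3. Discretization in time

We split the horizon into $\tau$ periods of length $\Delta$. A *stage* is a pair $v=(z,n)$ of a zone and a period, with data $\kappa_v$ and $\phi_v$. The permitted movements of water form a finite acyclic graph $\mathcal G$ whose nodes are sources, stages and outlets.

- A *source* $a$ has a given composition $\xi_a\in\mathcal X$ and no incoming arcs. It represents one influent in one period, or an initial content.
- An *outlet* $b$ has no outgoing arcs. It represents a receiving water in one period, or a final content.
- There is an arc from $(z,n)$ to $(z',n+1)$ if $z'=z$ or a pipe leads from $z$ to $z'$. Stages joined by an arc have the same $\kappa_v$. All other arcs leave a source or enter an outlet.

A *plan* has a finite set $\mathcal S_v$ of tanks at each stage. For sources and outlets we put $\mathcal S_v=\{v\}$. For each arc $vw$, the plan moves volumes $W_{ij}\ge0$ from $i\in\mathcal S_v$ to $j\in\mathcal S_w$. Each tank $i$ at a stage $v$ satisfies

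$$
V_i=\sum_jW_{ji}=\sum_jW_{ij},\tag{2a}
$$

$$
V_i\xi_i=\sum_jW_{ji}\xi_j+\Delta V_i\kappa_vT_i,\qquad \xi_i\in\mathcal X,\tag{2b}
$$

$$
T_i=\phi_v(\xi_i).\tag{2c}
$$

This is the Euler scheme for (1) that is explicit in transport and implicit in growth. The scheme analyzed in [1] is implicit in both. The $W_{ij}$ include the water that stays in a vessel between periods, so $W\ge0$ says that no vessel releases more than it holds.

### 2.4. Objectives

Let $q_{vw}=\sum_{i\in\mathcal S_v,j\in\mathcal S_w}W_{ij}$ be the volume carried by arc $vw$, and let $y_b=\sum_iW_{ib}\xi_i$ be the load delivered to outlet $b$. The objective is a convex function $\mathcal F(q,y)$. It may take the value $+\infty$ to encode constraints.

**Assumption 3 (conversion is favored).** $\mathcal F$ does not increase when $\kappa_ve$ is added to $y_b$, for any stage $v$, outlet $b$ and $e\ge0$.

Sums of the following terms qualify.

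- Convex costs and constraints on $q$. These include pumping costs, pipe and zone capacities, and the duty to accept all influent.
- Pollution costs $\eta^\top y_b$ and effluent limits $\eta^\top y_b\le c\sum_vq_{vb}$, where $\kappa_v^\top\eta\le0$ for all $v$.
- A reward for total biogas, tracked as an additional species.

### 2.5. Problem statement

Our problem is

$$
\mathcal P:\qquad \min\ \mathcal F(q,y)\quad\text{over all plans.}
$$

The variables are the sets $\mathcal S_v$ and the quantities $W$, $V$, $\xi$ and $T$. Some freedom in the number of tanks is essential. With one tank per zone, one period and no reactions, $\mathcal P$ contains the pooling problem, which is strongly NP-hard [5].

## 3. Convex relaxation

As in [1], we first replace (2c) by

$$
0\le T_i\le\phi_v(\xi_i),\tag{3}
$$

and speak of a *relaxed plan*. The products in (2b) remain. Passing to masses does not remove them, because all streams leaving a tank must have the same composition. That condition is void for a tank with only one outgoing stream, which suggests the following construction.

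A *route* is a path in $\mathcal G$ that ends at an outlet. If $w$ has an arc to the first node of a route $\rho$, then $w\rho$ denotes the route extended backward to $w$. We use one tank for each route that starts at a stage. It holds the water whose future is that route, with volume $V_\rho$, masses $x_\rho$ and total reaction rates $R_\rho$.

Define the perspective $\Phi_v(x,V)=V\phi_v(x/V)$ for $V>0$ and $x\in V\mathcal X$, with $\Phi_v(0,0)=0$. Under Assumption 1 it is concave and positively homogeneous. Problem $\mathcal P_{\rm C}$ is to minimize $\mathcal F(q,y)$ subject to the following constraints. For each route $\rho$ that starts at a source $a$,

$$
V_\rho\ge0,\qquad x_\rho=V_\rho\xi_a.\tag{4a}
$$

For each route $\rho$ that starts at a stage $v$,

$$
V_\rho=\sum_wV_{w\rho},\qquad x_\rho=\sum_wx_{w\rho}+\Delta\kappa_vR_\rho,\tag{4b}
$$

$$
x_\rho\in V_\rho\mathcal X,\qquad 0\le R_\rho\le\Phi_v(x_\rho,V_\rho).\tag{4c}
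$$

Finally,

$$
q_{vw}=\sum_{\rho\text{ beginning with }vw}V_\rho,\qquad y_b=\sum_wx_{wb}.\tag{4d}
$$

This is a convex program.

**Example 2 (Monod and Contois growth).** For $A,B\ge0$, the inequality $R\le AB/(A+B)$ is equivalent to the SOC constraint

$$
R^2\le(A-R)(B-R),\qquad R\le A,\qquad R\le B.
$$

For Monod growth, (4c) has this form with $A=\mu\bar Xx_S/k_{\rm M}$ and $B=\mu\bar XV$. For Contois growth, take $A=\mu x_S/k_{\rm C}$ and $B=\mu x_X$. Thus $\mathcal P_{\rm C}$ is a second-order cone program (SOCP) whenever $\mathcal F$ is SOC representable.

**Example 3 (Parallel plants).** Suppose that no pipes join the zones and that each stage has an arc to exactly one outlet. A route from $(z,n)$ is then determined by its discharge period $k\ge n$. There are $|\mathcal Z|\tau(\tau+1)/2$ such routes in all.

More generally, suppose that every path changes zone fewer than $\ell$ times and that each stage has arcs to at most $\beta$ outlets. A route from a stage is determined by its zones, their entry periods, its last period and its outlet. For fixed $\ell$ there are therefore $O(\beta|\mathcal Z|^\ell\tau^{\ell+1})$ such routes, whatever the numbers of species and reactions.

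## 4. Exactness

We first show that the variable flows create no relaxation gap of their own. This step holds for any stoichiometry and any objective.

**Theorem 1.** *Under Assumption 1, a pair $(q,y)$ is produced by a relaxed plan if and only if it is produced by a solution of (4).*

*Proof.* Take a solution of (4). For each route $\rho$ that starts at a stage and has $V_\rho>0$, create a tank with volume $V_\rho$, state $x_\rho/V_\rho$ and rates $R_\rho/V_\rho$. It receives the volume $V_{w\rho}$ from tank $w\rho$, or from $w$ if $w$ is a source. Outlets are supplied in the same way. Routes with $V_\rho=0$ have $x_\rho=0$ and $R_\rho=0$, and are omitted. This is a relaxed plan with the same $(q,y)$.

Conversely, take a relaxed plan. Put $V_a=\sum_jW_{aj}$ for each source, and discard all tanks and sources of volume zero. We define the fraction $\pi_i(\rho)$ of the water in $i$ that follows route $\rho$, working backward through $\mathcal G$. For the trivial route at an outlet, $\pi_b(b)=1$. If $\rho$ starts at $v$ and $i\in\mathcal S_w$, let

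$$
V_i\pi_i(w\rho)=\sum_{j\in\mathcal S_v}W_{ij}\pi_j(\rho).\tag{5}
$$

By (2a) and induction, $\pi_i\ge0$ and $\sum_\rho\pi_i(\rho)=1$. For a route $\rho$ that starts at a source or stage $v$, set

$$
(V_\rho,x_\rho,R_\rho)=\sum_{i\in\mathcal S_v}V_i\pi_i(\rho)\,(1,\xi_i,T_i),
$$

omitting the last entry at a source. Then (4a) holds. Convexity of $\mathcal X$, (3) and Jensen's inequality give (4c). By (5),

$$
\sum_w(V_{w\rho},x_{w\rho})=\sum_{j\in\mathcal S_v}\pi_j(\rho)\sum_iW_{ij}\,(1,\xi_i).
$$

If $v$ is a stage, (2a) and (2b) turn the right side into $(V_\rho,\ x_\rho-\Delta\kappa_vR_\rho)$, which is (4b). If $v$ is an outlet, its second entry is $y_v$. Summing (5) over $i\in\mathcal S_w$ and over the routes from $v$ gives $q_{wv}$. Hence (4d) holds. ∎

We next restore the growth equation. The following lemma says that a tank whose feed is further converted, and whose reactions run at full speed, stays ahead of a relaxed tank.

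**Lemma 1.** *Let Assumption 2 hold and let $\theta>0$. Suppose that $\zeta$, $\zeta'=\zeta+\kappa d$ and $\xi=\zeta+\kappa e$ lie in $\mathcal X$, with $d\ge0$ and $0\le e\le\theta\phi(\xi)$. Then there is $\xi'\in\mathcal X$ such that*

$$
\xi'=\zeta'+\theta\kappa\phi(\xi'),\qquad d+\theta\phi(\xi')\ge e.
$$

*In particular, $\xi'=\xi+\kappa d'$ for some $d'\ge0$.*

*Proof.* Let $p^0=\max(d,e)-d$, and consider the compact set

$$
U=\{p\ge p^0:\ \zeta'+\kappa p\ge0,\ \ p\le\theta\phi(\zeta'+\kappa p)\}.
$$

We claim that $p^0\in U$. The corresponding state is $\zeta+\kappa\max(d,e)$. Each row of $\kappa$ has at most one negative entry, so each entry of this state is at least the same entry of $\zeta'$ or of $\xi$. The state is thus nonnegative, and lies in $\mathcal X$. If $p^0_\alpha>0$, then $\max(d,e)-e$ is nonnegative with $\alpha$th entry zero. Assumption 2(ii) then gives

$$
\theta\phi_\alpha(\zeta'+\kappa p^0)\ge\theta\phi_\alpha(\xi)\ge e_\alpha\ge p^0_\alpha.
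$$

If $p^0_\alpha=0$, the required inequality holds because $\phi\ge0$. This proves the claim.

Let $p$ maximize $\mathbf 1^\top p$ over $U$, and put $\xi'=\zeta'+\kappa p$. Suppose that $p_\alpha<\theta\phi_\alpha(\xi')$. Then $\phi_\alpha(\xi')>0$, so every species consumed by $\alpha$ is present. A small increase of $p_\alpha$ keeps the state in $\mathcal X$, preserves the $\alpha$th inequality by continuity, and lowers no other rate. This contradicts maximality. Hence $p=\theta\phi(\xi')$, and $d+p\ge d+p^0\ge e$. ∎

**Theorem 2.** *Under Assumptions 1–3, $\mathcal P$ and $\mathcal P_{\rm C}$ have the same optimal value. Every feasible point of $\mathcal P_{\rm C}$ yields a plan with the same flows and volumes, at most one tank per route, and no larger cost. The plan is found by solving one convex program in $r$ variables per tank.*

*Proof.* Every plan is a relaxed plan, so by Theorem 1 the value of $\mathcal P_{\rm C}$ is at most that of $\mathcal P$.

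Conversely, take a feasible point of $\mathcal P_{\rm C}$ and the relaxed plan built from it in Theorem 1. Keep its flows, and visit its tanks in chronological order. We construct states $\xi_i'$ that satisfy (2b) and (2c) and have the form $\xi_i'=\xi_i+\kappa_vd_i$ with $d_i\ge0$. At sources, $d_i=0$.

Let $\zeta$ and $\zeta'$ be the old and new compositions of the mixed feed of tank $i$. Both lie in $\mathcal X$. Adjacent stages share their stoichiometry, so $\zeta'=\zeta+\kappa_vd$ with $d=\sum_jW_{ji}d_j/V_i\ge0$. Lemma 1 with $\theta=\Delta$ and $e=\Delta T_i$ provides $\xi_i'$. The set $U$ in its proof is convex by Assumption 1.

Each load $y_b$ changes by a sum of terms $W_{ib}\kappa_vd_i$, and $q$ is unchanged. By Assumption 3 the cost does not increase. ∎

**Corollary 1.** *For parallel plants under Assumptions 1–3, the optimal value of $\mathcal P$ is unchanged if each zone is restricted to $\tau$ fed-batch reactors. The $k$th reactor is fed during periods $1,\dots,k$ and emptied at the end of period $k$.*

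*Proof.* The tanks of the routes with discharge period $k$ pass their whole content to one another, and so form one vessel. ∎

Under a further condition, a few tanks suffice for any horizon. We call the kinetics *nonexpansive* in a norm $\|\cdot\|$ if, for all stages $v$ and all $\xi,\xi'\in\mathcal X$,

$$
\|\xi-\xi'\|\le\left\|\xi-\xi'-\Delta\kappa_v\left(\phi_v(\xi)-\phi_v(\xi')\right)\right\|.\tag{6}
$$

Section 5.2 verifies this for the wastewater model of [1].

**Corollary 2.** *Consider parallel plants under Assumptions 1–3 and (6), and let $D$ be the diameter of $\mathcal X$. Take a plan from Theorem 2 in which zone $z$ never holds more than $\bar V_z$. For each $s\ge2$ there is a plan with at most $s$ tanks per stage, the same $q$, and loads $y'$ satisfying*

$$
\frac1\tau\sum_b\|y'_b-y_b\|\le\frac{D}{s-1}\sum_z\bar V_z.
$$

*Proof.* Divide the horizon into windows of $s-1$ periods, the last possibly shorter. During a window, keep the reactors of Corollary 1 that discharge in it, with the same feeds. Pool all other water of the zone in one tank. At the end of the window, divide this tank so that the reactors of the next window start with their original volumes. The new states exist by Lemma 1 with $d=e=0$.

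Consider the quantity $V\|\xi'-\xi\|$ for a reactor that is kept. Adding the same feed in both plans does not change it, and by (6) a reaction step does not increase it. Its sum over the kept reactors of zone $z$ is zero at the start of the first window, and at most $D\bar V_z$ at the start of any other. There are at most $\tau/(s-1)$ other windows. ∎

A tank can be split into identical parallel copies. If the vessels have capacity $V_{\max}$, then $\bar V_z/V_{\max}+s$ of them suffice for this plan. Note that hard effluent limits need not survive the approximation.

The number of routes is exponential when water can change zones freely. This cannot be avoided by any efficient method unless P = NP.

**Proposition 1.** *Without a bound on the number of zone changes, $\mathcal P$ is NP-hard under Assumptions 1–3, even with two zones and linear kinetics.*

*Proof.* Take a 3SAT formula with $\tau$ variables and $m$ clauses. Use two zones, named true and false, with pipes in both directions. One source supplies a unit volume with composition $\mathbf 1\in\mathbb R^m$ in period 1, and one outlet follows period $\tau$. Let $\mathcal X=[0,1]^m$, $\kappa=-I$ and $\Delta=1$, and minimize $\mathbf 1^\top y$. At stage $(z,n)$, species $l$ reacts at rate $2m\xi_l$ if giving variable $n$ the value $z$ satisfies clause $l$, and at rate zero otherwise.

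Routes from the source are truth assignments. By (4b) and (4c), a stage divides the mass of species $l$ by at most $1+2m$ in the first case, and leaves it unchanged in the second. The optimal value is therefore the minimum over assignments of $\sum_l(1+2m)^{-n_l}$, where $n_l$ counts the variables that satisfy clause $l$. This is below $1/2$ if the formula is satisfiable, and at least $1$ otherwise. ∎

### 4.1. Steady state

We return to the continuous-time model, with one zone and one influent of composition $\xi^{\rm in}$ and unit flow rate. A *network* is a finite set of tanks with $V_i>0$ and arbitrary flows, including recycles. Its steady states satisfy $\xi_i\in\mathcal X$ and

$$
Q_i^{\rm in}+\sum_jQ_{ji}=Q_i^{\rm out}+\sum_jQ_{ij},\tag{7a}
$$

$$
0=V_i\kappa\phi(\xi_i)+\sum_jQ_{ji}(\xi_j-\xi_i)+Q_i^{\rm in}(\xi^{\rm in}-\xi_i).\tag{7b}
$$

We require $\sum_iQ_i^{\rm in}\le1$, and the remaining influent bypasses the tanks. The mixed effluent is $\xi^{\rm out}=\xi^{\rm in}+\kappa E$, where $E=\sum_iV_i\phi(\xi_i)$ is the vector of *conversions*. Tanks with no path to the outlet exchange no water with the others, by (7a), and we discard them. Our results concern the existence of steady states, not their stability.

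Let $\mathcal E=\{e\ge0:\xi^{\rm in}+\kappa e\ge0\}$.

**Assumption 4.** $\mathcal E$ is bounded, and $\phi(\xi^{\rm in}+\kappa e^+)>0$ for some $e^+\in\mathcal E$.

This allows a sterile influent. By Assumption 2(i), $\mathcal E$ is closed under entrywise maxima, so it has a greatest element $\bar e$. Define

$$
\Theta=\max_\alpha\frac{\bar e_\alpha}{\phi_\alpha(\xi^{\rm in}+\kappa e^+)},\qquad \Psi(u,E)=\Phi(u\xi^{\rm in}+\kappa E,\,u)\quad\text{for }u\ge0,\ E\in u\mathcal E.
$$

Fix a total volume $V>0$ and $\epsilon\in(0,1/5)$, and set

$$
\Delta=\epsilon\min(V,1/L),\qquad K=\left\lceil\frac{\Theta}{\epsilon^2\Delta}\right\rceil,\qquad \theta_0=\dots=\theta_{K-1}=\Delta,\qquad\theta_K=\Theta/\epsilon.
$$

Consider a line of tanks $K,K-1,\dots,0$. Tank $k$ has residence time $\theta_k$ and throughput $u_k$, and receives fresh influent at rate $u_k-u_{k+1}$. Let $E_k$ be the conversion achieved up to and including tank $k$, with $u_{K+1}=0$ and $E_{K+1}=0$. The constraints of $\mathcal P_{\rm CS}$ are

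$$
\begin{gathered}
1\ge u_0\ge\dots\ge u_K\ge0,\qquad\sum_k\theta_ku_k\le V,\\
E_k\in u_k\mathcal E,\qquad0\le E_k-E_{k+1}\le\theta_k\Psi(u_k,E_k).
\end{gathered}\tag{8}
$$

They are convex, and SOC representable for the kinetics of Example 2.

**Theorem 3.** *Let Assumptions 1, 2 and 4 hold.*

*(a) For every solution of (8), the corresponding line has a steady state with conversions at least $E_0$.*

*(b) For every steady state of every network of total volume at most $V$, with conversions $E$, there is a solution of (8) with $E_0\ge(1-5\epsilon)E$.*

*Proof.* For (a), omit the tanks with $u_k=0$. Apply Lemma 1 down the line with $\theta=\theta_k$ and $e=(E_k-E_{k+1})/u_k$. Here $u_kd$ is the excess of the true upstream conversion over $E_{k+1}$. The lemma shows that the excess stays nonnegative.

For (b), we may assume that the network has at least one tank. The function $\Psi$ is concave, homogeneous and nonnegative, hence superadditive and nondecreasing in $u$. With Assumption 2(ii), this gives

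$$
\Psi(u',E')\ge\Psi(u,E)-L(E'-E)\qquad\text{whenever }(u',E')\ge(u,E)\tag{9}
$$

and both points are in its domain.

*Step 1: grouping by remaining residence time.* Let $\sigma_i(t)$ be the fraction of the water in tank $i$ that stays in the network for longer than $t$. It solves

$$
V_i\dot\sigma_i=\sum_jQ_{ij}(\sigma_j-\sigma_i)-Q_i^{\rm out}\sigma_i,\qquad\sigma_i(0)=1.
$$

This linear system is cooperative, so $\sigma>0$. The vector $\pi=-\dot\sigma$ solves the same system with $\pi(0)\ge0$, so $\pi\ge0$. Every tank has a path to the outlet, so $\sigma(t)\to0$. Define the nonincreasing functions

$$
u(t)=\sum_iQ_i^{\rm in}\sigma_i(t)>0,\qquad E(t)=\sum_iV_i\phi(\xi_i)\sigma_i(t).
$$

Multiplying the water and mass balances of tank $i$ by $\sigma_i$ and summing gives

$$
\sum_iV_i\pi_i=u,\qquad\sum_iV_i\pi_i\xi_i=u\xi^{\rm in}+\kappa E(t).
$$

The first identity gives $\int_0^\infty u\,dt\le V$. The second gives $E(t)\in u(t)\mathcal E$. By Jensen's inequality,

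$$
-\dot E(t)=\sum_iV_i\pi_i\phi(\xi_i)\le\Psi(u(t),E(t)).
$$

*Step 2: sampling.* Let $\delta=\Delta/(1+L\Delta)$, $u_k=u(k\delta)$ and $\tilde E_k=E(k\delta)$. Integrating the last inequality over $[k\delta,(k+1)\delta]$ and using (9) yields

$$
\tilde E_k-\tilde E_{k+1}\le\delta\Psi(u_k,\tilde E_k)+L\delta(\tilde E_k-\tilde E_{k+1}).
$$

Equivalently, $\tilde E_k-\tilde E_{k+1}\le\Delta\Psi(u_k,\tilde E_k)$.

*Step 3: replacing the tail by one tank.* Put $e^\epsilon=(1-\epsilon)\bar e+\epsilon e^+$. Concavity gives $e^\epsilon\le\bar e\le\theta_K\phi(\xi^{\rm in}+\kappa e^\epsilon)$. For $k\le K$, let

$$
E_k=\max\left((1-\epsilon)\tilde E_k,\ u_Ke^\epsilon\right)\in u_k\mathcal E.
$$

Since $\tilde E_K\le u_K\bar e$, we have $E_K=u_Ke^\epsilon\le\theta_K\Psi(u_K,E_K)$. Now let $k<K$ and suppose that $E_{k,\alpha}>E_{k+1,\alpha}$. Then $E_{k,\alpha}=(1-\epsilon)\tilde E_{k,\alpha}$, and

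$$
E_{k,\alpha}-E_{k+1,\alpha}\le(1-\epsilon)\Delta\Psi_\alpha(u_k,\tilde E_k)\le\Delta\Psi_\alpha\big(u_k,(1-\epsilon)\tilde E_k\big)\le\Delta\Psi_\alpha(u_k,E_k).
$$

The three inequalities use Step 2, concavity and (9), respectively. If $E_{k,\alpha}=E_{k+1,\alpha}$, there is nothing to check. Thus all of (8) holds, except possibly the volume constraint.

*Step 4: volume.* Because $u$ is nonincreasing, $\delta\sum_{k\ge1}u_k\le V$ and $u_K\le V/(K\delta)$. Also $\Delta/\delta\le1+\epsilon$. Hence

$$
\sum_{k=0}^K\theta_ku_k\le\epsilon V+(1+\epsilon)V+\epsilon(1+\epsilon)V\le(1+4\epsilon)V.
$$

Dividing all $u_k$ and $E_k$ by $1+4\epsilon$ gives a solution of (8). Its conversion $E_0$ is at least $(1-\epsilon)E/(1+4\epsilon)\ge(1-5\epsilon)E$. ∎

The number $K$ depends on the reaction scheme only through $L$ and $\Theta$. The theorem also applies when the volumes are given, as in [1], and only the flows are free.

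**Corollary 3.** *Under the assumptions of Theorem 3, suppose that the tanks are given, with total volume $V$ and none larger than $V_{\max}$. Let $\lambda=1-(K+1)V_{\max}/V$ be positive. For each steady state with conversions $E$ under any choice of flows, some solution of (8) provides flows and a steady state with conversions at least $\lambda(1-5\epsilon)E$.*

*Proof.* Scale the solution in Theorem 3(b) by $\lambda$. Assign tanks to position $k$ until their volume reaches $\lambda\theta_ku_k$. The excess at each position is less than $V_{\max}$, so there are enough tanks. Assign any remaining tanks to position 0. Run the tanks of each position in parallel, with flows proportional to their volumes. This only lengthens the residence times, so the proof of Theorem 3(a) applies. ∎

### 4.2. General kinetics

We keep the setting of (7), but drop Assumptions 1–4. We assume only that, for some constant $C$, $\phi_\alpha(\xi)\le C\xi_l$ whenever reaction $\alpha$ consumes species $l$. This admits Monod growth with variable biomass, Haldane inhibition, interactive growth, competition and biomass decay.

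Write $f=\kappa\phi$. For small $\Delta>0$, the map $\Gamma(\xi)=\xi+\Delta f(\xi)$ sends $\mathcal X$ into itself. By Brouwer's theorem, $f$ therefore has a zero in $\mathcal X$.

We call $\xi^{\rm out}\in\mathcal X$ *attainable with volume $V$* if the following holds for every $\epsilon>0$. Some network of total volume at most $V$ has a steady state with effluent $\xi^{\rm out}$ after each $f(\xi_i)$ in (7b) is replaced by a vector $g_i$ with $\|g_i-f(\xi_i)\|\le\epsilon$. Every exact steady state qualifies. We do not claim that the tolerance can always be removed.

Let $\mathcal H$ be the cone of polynomials whose Hessian is positive semidefinite on $\mathcal X$.

**Theorem 4.** *A point $\xi^{\rm out}\in\mathcal X$ is attainable with volume $V>0$ if and only if*

$$
h(\xi^{\rm out})-h(\xi^{\rm in})\le V\max_{\xi\in\mathcal X}\nabla h(\xi)^\top f(\xi)\qquad\text{for all }h\in\mathcal H.\tag{10}
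$$

*Proof.* Necessity is the familiar fact that mixing dissipates convex functions. Multiply the perturbed balance (7b) by $\nabla h(\xi_i)^\top$. Convexity gives

$$
V_i\nabla h(\xi_i)^\top g_i\ge\sum_jQ_{ji}\big(h(\xi_i)-h(\xi_j)\big)+Q_i^{\rm in}\big(h(\xi_i)-h(\xi^{\rm in})\big).
$$

By (7a), the right sides sum to $\sum_iQ_i^{\rm out}h(\xi_i)-\sum_iQ_i^{\rm in}h(\xi^{\rm in})$. By Jensen's inequality, this is at least $h(\xi^{\rm out})-h(\xi^{\rm in})$. The maximum in (10) is nonnegative because $f$ has a zero. Letting $\epsilon\to0$ gives (10).

We prove sufficiency by constructing a network.

*Step 1: a distribution of volume.* The probability measures on $\mathcal X$ form a weakly compact convex set. By (10) and Sion's minimax theorem [13], one such measure $\nu$ satisfies

$$
h(\xi^{\rm out})-h(\xi^{\rm in})\le V\int\nabla h^\top f\,d\nu\qquad\text{for all }h\in\mathcal H.
$$

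Convexity gives $\Delta\nabla h^\top f\le h\circ\Gamma-h$, so

$$
h(\xi^{\rm out})+\frac V\Delta\int h\,d\nu\le h(\xi^{\rm in})+\frac V\Delta\int h\circ\Gamma\,d\nu.\tag{11}
$$

Any maximum of finitely many affine functions is a uniform limit on $\mathcal X$ of elements of $\mathcal H$. To see this, mollify it, add a small multiple of $\|\xi\|_2^2$, and approximate by a polynomial in the $C^2$ norm. Hence (11) also holds for all such maxima.

*Step 2: finitely many tanks.* Partition $\mathcal X$ into finitely many Borel cells of diameter at most $\Delta^2$. Triangulate $\mathcal X$ with mesh at most $\Delta^2$, and let $\beta_p$ be the barycentric coordinate of vertex $p$. For each pair $i=(B,p)$ of a cell and a vertex, put

$$
V_i=V\int_B\beta_p(\Gamma(\xi))\,d\nu(\xi).
$$

Keep the pairs with $V_i>0$. Their volumes sum to $V$. Let $\xi_i=p$, and let $\zeta_i$ be the $\nu$-barycenter of $B$. For convex $h$, Jensen's inequality gives

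$$
\sum_iV_ih(\zeta_i)\le V\int h\,d\nu,\qquad V\int h\circ\Gamma\,d\nu\le\sum_iV_ih(\xi_i).
$$

Together with (11), this yields, for every maximum $h$ of finitely many affine functions,

$$
h(\xi^{\rm out})+\sum_i\frac{V_i}\Delta h(\zeta_i)\le h(\xi^{\rm in})+\sum_i\frac{V_i}\Delta h(\xi_i).\tag{12}
$$

*Step 3: the pipes.* Regard the right side of (12) as a list of supplies: flow $1$ with composition $\xi^{\rm in}$, and flows $V_i/\Delta$ with compositions $\xi_i$. Regard the left side as a list of demands in the same way. We claim that the supplies can be split and blended to meet the demands exactly. This is the finite convex order theorem [14], and we recall its proof.

The blending conditions are linear equations in nonnegative flows. If they have no solution, Farkas' lemma provides an affine function for each demand and a number for each supply, with two properties. Each function, evaluated at any supply composition, is at most the number of that supply. The flow-weighted sum of the functions, each evaluated at its own demand composition, exceeds the flow-weighted sum of the numbers. The maximum of these affine functions then violates (12).

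We thus have a network with effluent $\xi^{\rm out}$ in which tank $i$ has throughput $V_i/\Delta$ and mixed feed $\zeta_i$. It satisfies (7) with $g_i=(\xi_i-\zeta_i)/\Delta$.

*Step 4: the error.* Since $V_i>0$, some $\xi\in B$ satisfies $\|\Gamma(\xi)-\xi_i\|\le\Delta^2$. Also $\|\xi-\zeta_i\|\le\Delta^2$. Therefore

$$
\|g_i-f(\xi)\|\le2\Delta,\qquad\|\xi-\xi_i\|\le\Delta^2+\Delta\max_{\mathcal X}\|f\|.
$$

By uniform continuity of $f$, $\max_i\|g_i-f(\xi_i)\|\to0$ as $\Delta\to0$. ∎

Primal characterizations of attainable regions by infinite linear programs are given in [11, 12]. Theorem 4 is a dual characterization that accounts for volume. It resembles the duality for optimal control in [15, 16], and the effect of mixing is to require that $h$ be convex.

**Corollary 4.** *For $c\in\mathbb R^m$, the maximum of $c^\top\xi^{\rm out}$ over the effluents attainable with volume $V$ equals*

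$$
\inf\left\{h(\xi^{\rm in})+V\gamma:\ h\in\mathcal H,\ \ h(\xi)\ge c^\top\xi\ \text{ and }\ \nabla h(\xi)^\top f(\xi)\le\gamma\ \text{ on }\mathcal X\right\}.\tag{13}
$$

*If $f$ is rational with a denominator that is positive on $\mathcal X$, this value is the limit of a nonincreasing sequence of semidefinite programming bounds.*

*Proof.* By Theorem 4, the maximum equals

$$
\max_{\xi\in\mathcal X}\ \inf_{h\in\mathcal H}\ \Big(c^\top\xi-h(\xi)+h(\xi^{\rm in})+V\max_{\mathcal X}\nabla h^\top f\Big).
$$

The expression is concave in $\xi$ and convex in $h$, so Sion's theorem allows us to exchange the two operations. Shifting $h$ by a constant then gives (13).

After clearing the denominator, (13) asks that two polynomials be nonnegative on $\mathcal X$. It also asks that $\omega^\top\nabla^2h(\xi)\,\omega$ be nonnegative for $\xi\in\mathcal X$ and $\|\omega\|_2=1$. Adding a small multiple of $1+\|\xi\|_2^2$ to $h$, and slightly increasing $\gamma$, makes all three conditions strict at arbitrarily small cost.

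Putinar's theorem [17] concerns a set defined by finitely many polynomial inequalities, one of which defines a ball. It states that a polynomial that is positive on the set is a combination of $1$ and the defining polynomials, with sums of squares as coefficients. We add redundant ball constraints and require such representations with bounded degrees. This gives semidefinite programs whose values decrease to (13). ∎

## 5. Examples

### 5.1. The gradostat

In the gradostat, one substrate $S$ is converted to one biomass $X$ with yield $Y$, so that $\kappa=[-1/Y,\,1]^\top$. With Contois growth, Theorem 2 gives an exact SOCP for minimizing the released substrate over all flows and volumes. In [2], variable flows were made discrete and handled by mixed-integer programming.

Monod growth with variable biomass is also covered if all sources have the same value $Z$ of $X+YS$. We take $\mathcal X$ to be the segment on which $X+YS=Z$. There

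$$
\frac{\mu SX}{k_{\rm M}+S}=\mu(Z+Yk_{\rm M})\frac{S}{k_{\rm M}+S}-\mu YS.
$$

This is a Monod function minus a linear term. Assumptions 1 and 2 hold, and (4c) is again SOC representable.

### 5.2. Wastewater treatment

The example in [1] has three plants in parallel and four species: biochemical oxygen demand, ammonia, nitrite and nitrate. Each species is consumed by one Monod reaction with given, time-varying biomass. In [1] the flows are constant, and the optimization allocates the influent concentrations. We instead let the operator route the sewage itself, and choose when to hold and release it. We use an initial condition in place of the periodic one, and impose the concentration limits on the discharges.

Assumptions 1 and 2 hold by Example 1. The pollution weights are $\eta=[2,\,2,\,0.3,\,0.1]^\top$, and the two yields are at least $0.25$ and $0.64$ in every plant. Hence

$$
\kappa_v^\top\eta\le[-2,\ -0.8,\ -0.14,\ -0.1]^\top<0.
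$$

No reaction produces oxygen demand or ammonia, so the limits on these species also satisfy Assumption 3. By Theorem 2 and Corollary 1, an SOCP gives the global optimum over all subdivisions and flow schedules, and fed-batch reactors attain it.

The kinetics are nonexpansive in the norm $\|\xi\|=\sum_l\eta_l|\xi_l|$. To see this, let $\varsigma_l$ be the sign of $\xi_l-\xi_l'$. Reaction $\alpha$ consumes only species $\alpha$, at a rate that is nondecreasing in that species and independent of the others. Therefore

$$
\sum_l\eta_l\varsigma_l\big[\kappa(\phi(\xi)-\phi(\xi'))\big]_l\le\sum_\alpha|\phi_\alpha(\xi)-\phi_\alpha(\xi')|\,(\kappa^\top\eta)_\alpha\le0,
$$

which implies (6). Suppose that the discharge limits are omitted. By Corollary 2, $s$ tanks per plant then achieve an average cost per period within $D\sum_z\bar V_z/(s-1)$ of the global optimum, for any horizon.

With the $1345$ periods used in [1], the SOCP has about $2.7$ million routes from stages, each with four three-dimensional cones. We have not solved it numerically.

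## 6. Conclusion

We have shown that variable flows and volumes are compatible with convex optimization of bioprocesses when plants can be subdivided. For concave, noncompeting kinetics and objectives that favor conversion, grouping water by its future route gives an exact convex program. For general kinetics with one influent and one zone, convex polynomials certify the limits of steady-state networks, and these limits are attained up to arbitrarily small rate errors.

Several questions remain. We do not know the best possible dependence on the number of tanks in Corollary 2 and Theorem 3, or a convergence rate in Corollary 4. Settlers, which give the biomass and the water different routes, are outside our model. It would also be useful to exploit the tree structure of (4) in a solver.
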